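# A One-Step Proof of the First-Visit Bounds for the Exponential Moving Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a learner that estimates the probability $p^*$ of an event with an exponential moving average (EMA) of fixed rate $\beta$. Madani's convergence theorem (2024) says that the estimate first comes within $\beta$ of $p^*$ after $O(\beta^{-2})$ updates in expectation, and that $\Omega(\beta^{-1})$ updates are needed. We prove this theorem by one short induction, which averages over the two outcomes of the first observation and uses no lemma or outside result. The same induction gives a geometric tail bound. As a by-product, the gap between the two original bounds closes: the worst-case expected time is $(1+o(1))\,\beta^{-1}\ln\beta^{-1}$.

## 1 Introduction

A predictor in a changing world must forget old observations, and the EMA is among the cheapest ways to do so. Its one parameter, the *learning rate* $\beta$, trades stability against speed. A small rate gives steady estimates, but after a change it leaves the predictor wrong for a long time. How long this lasts is a basic question for any method built on the EMA.

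Madani [1] addresses the question while developing sparse moving averages for non-stationary streams. Theorem 1 of that paper bounds the time to reach the band $p^*\pm\beta$, and it motivates the dynamic learning rates designed there. Its proof establishes a three-part lemma and then adds up a minimum expected progress of $\beta^2$ per update. The paper leaves open the gap between its two bounds, as well as a high-probability version.

Our goals are the following.

- **(Simplicity)** Prove the theorem directly from the update rule.
- **(Full strength)** Cover every rate, target and starting point, with explicit constants, and bound the expectation of the random first-visit time itself.
- **(Sharpness)** Determine the correct order of that time.

The idea is to bound the *probability of not having arrived yet*, for all starting points at once. That probability is at most a multiple of the initial distance to $p^*$, and each further update shrinks the multiple by a factor $1-\beta$.

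Sect. 2 fixes the setting. Sect. 3.1 contains the theorem and its entire proof. Sects. 3.2 and 3.3 give refinements that the theorem does not need, and their longer proofs are in Appendix A. Sect. 4 compares the argument with earlier ones, in particular with multiplicative drift analysis, its closest relative.

## 2 Preliminaries: Setting and Notation

We work in the *stationary binary setting* of [1]. The observations $o^{(1)},o^{(2)},\dots\in\{0,1\}$ are independent, and each equals 1 with probability $p^*\in[0,1]$. Given a rate $\beta\in(0,1]$ and a start $\hat p^{(0)}=x\in[0,1]$, the EMA computes

$$
\hat p^{(t)} := \hat p^{(t-1)}+\beta\big(o^{(t)}-\hat p^{(t-1)}\big). \tag{1}
$$

This is a convex combination, so the estimates stay in $[0,1]$. In the multiclass EMA of [1], the weight of each item follows (1), with $o^{(t)}$ indicating whether that item was observed.

| Notation | Meaning |
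|---|---|
| the band | the interval $[p^*-\beta,\ p^*+\beta]$ |
| $T$ | the *first-visit time*: the least $t\ge0$ with $\hat p^{(t)}$ in the band ($\infty$ if there is none) |
| $\mathbb P_x,\ \mathbb E_x$ | probability and expectation when the start is $x$ |

*Table 1: Notation. We use the convention $0^0=1$.*

A start inside the band has $T=0$. A lower bound of $\Omega(\beta^{-1})$, here as in [1], therefore refers to a start at a fixed positive distance from $p^*$.

## 3 The Fixed-Rate EMA Predictor

### 3.1 Convergence

The following is Theorem 1 of [1], with explicit constants and an added tail bound.

**Theorem 1.** *For all $\beta\in(0,1]$, all $p^*,x\in[0,1]$ and all integers $n\ge0$,*

$$
\mathbb P_x(T>n)\ \le\ (1-\beta)^n\,\frac{|x-p^*|}{\beta}. \tag{2}
$$

*Consequently $\mathbb E_x(T)\le\beta^{-2}$. Moreover, $T\ge |x-p^*|/\beta-1$ on every observation sequence.*

*Proof.* An update takes $x$ to $x'=x+\beta(o-x)$, a step of length at most $\beta$. The lower bound follows, since reaching the band means covering a distance of at least $|x-p^*|-\beta$.

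We prove (2) by induction on $n$, for all $x$ simultaneously. If $x$ is in the band, the left side is 0, so let $|x-p^*|>\beta$. For $n=0$ the right side exceeds 1. For the inductive step, both possible values of $x'$ lie on the same side of $p^*$ as $x$, because the step is shorter than $|x-p^*|$. Hence

$$
\mathbb E\,|x'-p^*| \;=\; |\mathbb E(x')-p^*| \;=\; (1-\beta)\,|x-p^*|.
$$

The later observations are independent of the first, so the induction hypothesis at $x'$ gives

$$
\mathbb P_x(T>n+1)\;=\;\mathbb E\big(\mathbb P_{x'}(T>n)\big)\;\le\;(1-\beta)^n\,\frac{\mathbb E\,|x'-p^*|}{\beta}\;=\;(1-\beta)^{n+1}\,\frac{|x-p^*|}{\beta}.
$$

Summing (2) over $n\ge0$ yields $\mathbb E_x(T)\le|x-p^*|/\beta^2\le\beta^{-2}$. $\square$

### 3.2 From $O(\beta^{-2})$ to $\Theta(\beta^{-1}\ln\beta^{-1})$

The final summation is wasteful, since its early terms exceed 1. Replacing those terms by 1 gives the correct order. Write $g:=|x-p^*|$ for the initial gap.

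**Corollary 1.** *If $g>\beta$, then*

$$
\mathbb E_x(T)\le\frac{2+\ln(g/\beta)}{\beta},
\qquad\text{and}\qquad
\mathbb P_x\!\left(T>\left\lceil\frac{c+\ln(g/\beta)}{\beta}\right\rceil\right)\le e^{-c}\quad\text{for all }c\ge0 .
$$

This is a routine consequence of (2) (Appendix A.1). It supplies the high-probability guarantee anticipated in [1, Sect. 4.1].

The leading term cannot be improved in general. Take $p^*=1$, $x=0$ and $\beta<1$. The gap after $t$ updates is then exactly $(1-\beta)^t$, so $T=\lceil\ln\beta/\ln(1-\beta)\rceil$. Together with Corollary 1, this shows that

$$
\sup_{p^*,\,x}\ \mathbb E_x(T)=(1+o(1))\,\beta^{-1}\ln\beta^{-1}\qquad(\beta\to0).
$$

The logarithm is also needed when the observations are random.

**Proposition 1.** *For every $p^*\in[0,1]$, if $g\ge2\sqrt\beta$, then*

$$
\mathbb E_x(T)\ \ge\ \frac{1-\beta}{\beta}\,\ln\frac{g}{2\sqrt\beta}\;-\;\frac1{4\beta}.
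$$

The proof, in Appendix A.2, shows that the estimate is unlikely to arrive while its mean is still much farther than $\sqrt\beta$ from $p^*$. Thus $\mathbb E_x(T)=\Theta(\beta^{-1}\ln\beta^{-1})$ as $\beta\to0$, for *every* fixed $p^*$ and every fixed $x\ne p^*$.

### 3.3 Wider Bands

On the basis of experiments, [1] raises the possibility that the expected time is $\Theta(\beta^{-1})$. Proposition 1 rules this out for the band $p^*\pm\beta$, but the experiments measure arrival in a wider region.

The induction in Sect. 3.1 only needs the radius of the band to be at least $\beta$. For a radius $r$ with $\beta\le r<g$, it gives (2) with $g/r$ in place of $g/\beta$. As in Corollary 1, the expected time is then at most $(2+\ln(g/r))/\beta$.

The experiments start at $x=0$, use $\beta\le p^*/5$, and wait until the estimate is within a factor 1.5 or 2 of $p^*$. Both regions contain the band of radius $p^*/3$. The expected time is therefore at most $(2+\ln3)/\beta$, in agreement with the linear behavior observed.

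## 4 Related Work

The theorem is due to Madani [1], and we know of no later proof written for it. The two elementary facts that we derive from (1), the bound on the step length and the formula for the mean of an update, are parts 1 and 2 of Lemma 2 in [1]. The lower-bound argument is also the one given there.

The simplification is in the upper bound. The proof in [1, Appendix B] goes on to derive a minimum expected progress, treats starts below and above the band as two cases, and telescopes the expected increments. Our induction needs none of these steps. In addition, the telescoping argument is phrased in terms of the first time that the *mean* estimate reaches the band. Passing to the mean of the random time $T$ takes a further stopping argument, such as the additive drift theorem of He and Yao [3] (see [7]). Inequality (2) concerns $T$ from the outset.

Deducing geometric tails from a contraction in expectation is a classical idea, found in the work of Hajek [2] and in the Foster–Lyapunov theory of Markov chains [8]. The closest form is the *multiplicative drift theorem* of Doerr, Johannsen and Winzen [4], with the tail bounds of Doerr and Goldberg [5, Theorem 5]. Lengler and Steger [6, Theorem 5] give a short proof of the tail bound. The form of Corollary 1, and the splitting of the sum in its proof, follow [5].

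Multiplicative drift could also be used to obtain (2). One would define a potential that vanishes on the band, freeze the process on arrival, verify the drift condition, iterate it, and finish with Markov's inequality. Our proof rests on the same contraction and is not a new general principle. Its saving over that route comes from applying the standard device of conditioning on the *first* step to the tail probability itself. This removes the auxiliary process and the conversion from expectations to probabilities, leaving one average of two numbers.

The EMA is also a first-order autoregressive sequence. Novikov and Kordzakhia [9] obtain exponential moments and bounds on expected passage times for such sequences, with much more general noise, using martingales defined by integral transforms together with optional stopping. Bounded steps make those tools unnecessary here.

## 5 Summary and Future Directions

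Outside the band, an EMA update cannot cross the target, so the expected distance shrinks by exactly $1-\beta$. One induction turns this observation into a tail bound and the convergence theorem of [1]. The expected first-visit time from a fixed start $x\neq p^*$ has order $\beta^{-1}\ln\beta^{-1}$.

For fixed $p^*\in(0,1)$, our bounds place the leading constant between $1/2$ and $1$, and we have not determined it. It would also be useful to find a comparably short analysis of the DYAL predictor of [1], whose rates depend on the observations.

## Appendix A: Further Material on the Order of the First-Visit Time

As before, $g=|x-p^*|$. Nothing in this appendix is used in the proof of Theorem 1.

### A.1 The Upper Bound

**Corollary 1 (restated).** *If $g>\beta$, then $\mathbb E_x(T)\le(2+\ln(g/\beta))/\beta$, and for all $c\ge0$, $T$ exceeds $\lceil(c+\ln(g/\beta))/\beta\rceil$ with probability at most $e^{-c}$.*

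*Proof.* The tail bound follows from (2) and $1-\beta\le e^{-\beta}$. For the mean, let $m:=\lceil\beta^{-1}\ln(g/\beta)\rceil$. Then $(1-\beta)^m g/\beta\le1$, so (2) gives $\mathbb P_x(T>m+j)\le(1-\beta)^j$ for $j\ge0$. Bounding the first $m$ tail probabilities by 1, we get

$$
\mathbb E_x(T)\ \le\ m+\frac1\beta\ \le\ \frac{2+\ln(g/\beta)}{\beta}. \qquad\square
$$

### A.2 The Lower Bound

We use Kolmogorov's maximal inequality [10, Sect. 2.5]. If $S_1,\dots,S_n$ are the partial sums of independent mean-zero random variables of finite variance, then $\mathbb P(\max_{t\le n}|S_t|\ge a)\le \operatorname{Var}(S_n)/a^2$ for every $a>0$.

**Proposition 1 (restated).** *If $g\ge2\sqrt\beta$, then $\mathbb E_x(T)\ge\frac{1-\beta}{\beta}\ln\frac{g}{2\sqrt\beta}-\frac1{4\beta}$.*

*Proof.* The hypothesis forces $\beta\le1/4$ and $T\ge1$. Put $\lambda:=1-\beta$, and note that $1-\lambda^2\ge\beta$. Unrolling (1) gives

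$$
\lambda^{-t}\big(\hat p^{(t)}-p^*\big)=x-p^*+S_t,\qquad S_t:=\beta\sum_{j=1}^t\lambda^{-j}\big(o^{(j)}-p^*\big).
$$

The summands are independent with mean zero, and

$$
\operatorname{Var}(S_n)\ \le\ \frac{\beta^2}{4}\cdot\frac{\lambda^{-2n}}{1-\lambda^2}\ \le\ \frac{\beta}{4}\,\lambda^{-2n}.
$$

Let $N\ge0$ be the largest integer with $\lambda^Ng\ge2\sqrt\beta$. If $T=t\le N$, then

$$
|x-p^*+S_t|\ \le\ \beta\lambda^{-N}\ \le\ \frac{g\sqrt\beta}{2}\ \le\ \frac g2,
$$

and so $|S_t|\ge g/2$. For $0\le n\le N$, Kolmogorov's inequality therefore gives

$$
\mathbb P_x(T\le n)\ \le\ \frac{\beta}{\lambda^{2n}g^2}\ \le\ \frac14\,\lambda^{2(N-n)}.
$$

Summing the complementary probabilities,

$$
\mathbb E_x(T)\ \ge\ \sum_{n=0}^N\mathbb P_x(T>n)\ \ge\ N+1-\frac1{4(1-\lambda^2)}\ \ge\ N+1-\frac1{4\beta}.
$$

Finally, $\lambda^{N+1}g<2\sqrt\beta$ and $\ln(1/\lambda)\le\beta/\lambda$ imply $N+1\ge\frac{\lambda}{\beta}\ln\frac{g}{2\sqrt\beta}$. $\square$
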